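\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ps}{p^{\star}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Global identifiability of minimal neural mass networks and their estimation by a multi-observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-4em}

\begin{abstract}
The guarantees for supervisory observers rest on a persistency of excitation condition and on a measured input. For the neural mass models that motivated these observers, the first was left unverified and the second is usually unavailable. We address both issues for continuous-time systems made of linear dynamics and logistic sigmoids, with arbitrary recurrent connections and hidden units. We prove that one noise-free input-output record of any length determines a minimal system among all systems of this class that are no larger, up to an affine change of coordinates and a signed permutation of the units. The input must be irregular, which for a scalar input means nowhere analytic. No genericity is assumed, and minimality is necessary for records that start at an equilibrium. For a minimal plant with a stable linear part, robust observers and a parameterization without redundancy, the excitation condition follows for every periodic irregular input. When the input is instead unmeasured white noise that enters only the measured coordinates, and the hidden dynamics forget their initial state, we give a supervisory observer that converges almost surely. For the Jansen--Rit model, we determine which parameter combinations the EEG identifies. The list is unchanged for an unmeasured, purely nondeterministic Gaussian input of finite smoothness and unknown spectrum.
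\end{abstract}

\section{Introduction}
An algorithm can recover the parameters of a nonlinear system only if the data distinguish them. In adaptive estimation, this is usually postulated as a persistency of excitation (PE) condition. The supervisory observer of Chong, Ne\v{s}i\'{c}, Postoyan and Kuhlmann \cite{chong15} runs a bank of state observers for sampled parameter values and selects the one with the smallest output error. It converges up to an adjustable margin if every wrong parameter produces a persistent output error. The intended application is the estimation of the synaptic gains of a neural mass model from the electroencephalogram (EEG). Two questions are left open for this application. Does the PE condition hold? What can be estimated when the input, which represents the activity of the rest of the brain, is not measured?

We study these questions for all interconnections of a linear system with logistic sigmoids. This class contains the Jansen--Rit model \cite{jansen} used in \cite{chong15}, networks of such models, and continuous-time recurrent neural networks. Our main result, Theorem \ref{thm:main}, extends Kalman's uniqueness theorem for minimal linear realizations \cite{kalman} to the whole class. Suppose that a minimal model and any other model produce the same output for one irregular input on one time interval. Then the second model has at least as many states and sigmoids. If it has no more, it is the first model in other affine coordinates. The connection graph and the initial states need not be known, and one input and one output may suffice for a network of any size.

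We derive three consequences for minimal plants with a stable linear part. Theorem \ref{thm:pe} proves the PE condition of \cite{chong15} for robust observers and periodic irregular inputs, when the parameterization has no redundancy. Theorem \ref{thm:blind} gives, for such parameterizations, a supervisory observer that uses only the output and converges almost surely. It requires a white input acting on the measured coordinates, and hidden dynamics that forget their initial state. Under a similar structure with one output, Theorem \ref{thm:colour} shows that the law of the output determines the model when the input is an exogenous, purely nondeterministic Gaussian process of finite smoothness and unknown spectrum.

Later supervisory observers \cite{direct,meijer} retain an excitation hypothesis, as do the convergence results for nonlinearly parameterized adaptive observers \cite{tyukin} and moving horizon estimators \cite{schiller}. Excitation is enforced by a designed control in \cite{annabi}. The closest predecessor of Theorem \ref{thm:main} is due to Albertini and Sontag \cite{as93}. They prove uniqueness of the weights of recurrent networks in which the input acts directly on every neuron, with weights that differ in absolute value. Neural mass models are far from this case, as the input reaches most populations only through other populations. Feedforward networks are treated in \cite{suss92,fefferman,vlacic}. For general analytic systems, minimal realizations are unique up to a diffeomorphism \cite{suss77}, which does not by itself identify any parameter.

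The new step is Lemma \ref{lem:flat}. It shows that when two sigmoidal models have the same response to all inputs, an affine relation between their states accounts for it. Several other ingredients are borrowed. The linear independence of sigmoids is from \cite{suss92}, and our observability test follows the idea of \cite{as94}. The passage from one input to all inputs adapts universal inputs \cite{suss79} and the roughness arguments of \cite{hairer,friz}. The monitoring signal for unmeasured inputs is the usual least-squares contrast for diffusions \cite{kutoyants}.

For the Jansen--Rit model, a recent computer algebra analysis establishes local structural identifiability with a given input, but not global identifiability \cite{you}. Stochastic versions \cite{ableidinger} are fitted by extended Kalman filters \cite{pauli} or by simulation \cite{rodrigues}. We give the complete list of globally identifiable parameter combinations. With the connectivity constants and the maximal firing rate known, as in \cite{chong15}, both synaptic gains can be recovered from the EEG alone. Our results cover noise in the external input, as in \cite{jansen}. They do not cover the additional noise sources in the other populations that are allowed in \cite{ableidinger}.

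Section \ref{sec:prelim} fixes the notation and Section \ref{sec:prob} describes the models. Section \ref{sec:main} states the main theorem. Measured and unmeasured inputs are treated in Sections \ref{sec:measured} and \ref{sec:blind}, and the Jansen--Rit model in Section \ref{sec:jr}. Section \ref{sec:concl} discusses what remains open. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}
The Euclidean norm is $|\cdot|$, and $(x,y)$ denotes stacked vectors or matrices. For the matrices $B$, $G$ and $H$ below, $B_i$ and $G_i$ are columns and $H_i$ is a row. The map $\gamma$ applies $\tanh$ to each component of a vector. Analytic means real analytic. The Lie derivative of a function $\varphi$ along a vector field $X$ is $L_X\varphi:=\nabla\varphi\cdot X$, and vectors are identified with constant vector fields. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

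To treat ordinary inputs and white noise together, we describe an input $u$ with values in $\R^{n_u}$ by its integral $w$, which may be any continuous function.

\begin{defn}\label{def:irr}
An input is \emph{irregular} on an interval $J$ of positive length if one of the following holds.
\begin{itemize}
\item[(I1)] $n_u=1$, and $w$ is analytic on no open subinterval of $J$.
\item[(I2)] $u=\dot w$ is continuous and, for all $t$ in a dense subset of $J$, no combination $c^Tu$ with $c\ne0$ is differentiable at $t$.
\item[(I3)] For all $t$ in a dense subset of $J$, no $c\neq0$ satisfies
$c^T(w(s)-w(t))=O(|s-t|+|w(s)-w(t)|^2)$ as $s\to t$.
\end{itemize}
\end{defn}
An input satisfying (I1) can be infinitely differentiable and of arbitrarily small amplitude. Almost every path of a standard Brownian motion satisfies (I3); see Lemma \ref{lem:bm}.

\section{Problem formulation}\label{sec:prob}
A \emph{model} $\Sigma$ with $n$ states and $m$ units is a system
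\begin{equation}\label{eq:model}
\dot x=f(x)+Bu,\qquad y=Cx+\bar y,\qquad f(x):=Ax+G\gamma(Hx+\theta)+d,
\end{equation}
where $x\in\R^n$, $y\in\R^{n_y}$ and $\theta\in\R^m$. The \emph{potential} of unit $i$ is $v_i(x):=H_ix+\theta_i$. Logistic sigmoids of any height, slope and threshold can be written in this way. Solutions are defined by
\[
x(t)=x(0)+\int_0^tf(x(s))\,ds+B(w(t)-w(0)).
\]
Since $f$ is globally Lipschitz, they are unique, exist for all times, and depend continuously on $w$, on $x(0)$ and on the coefficients.

Two models $\Sigma$ and $\Sigma'$ are \emph{equivalent} if there are an invertible affine map $\Psi(x)=Tx+\tau$, a bijection $\pi$ between their units and signs $\varepsilon_i\in\{-1,1\}$ such that
\begin{equation}\label{eq:equiv}
\begin{gathered}
A'T=TA,\qquad B'=TB,\qquad G'_{\pi(i)}=\varepsilon_iTG_i,\qquad A'\tau+d'=Td,\\
v'_{\pi(i)}(\Psi(x))=\varepsilon_iv_i(x),\qquad C'\Psi(x)+\bar y'=Cx+\bar y\qquad\forall x\in\R^n.
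\end{gathered}
\end{equation}
As $\tanh$ is odd, equivalent models started at $x_0$ and $\Psi(x_0)$ have the same output for every input. Equivalence preserves the transfer matrix $(C,H)(sI-A)^{-1}[B\ \ G]$ up to the signed permutation. It therefore preserves the connection graph and every synaptic kernel.

\begin{defn}
Let $\bar x$ solve $\dot{\bar x}=f(\bar x)$ with $\bar x(0)=x_0$. The model is \emph{minimal at $x_0$} if the following hold.
\begin{itemize}
\item[(M1)] $G_i\ne0$ and $H_i\ne0$ for all $i$, and $v_i\ne\pm v_j$ as functions for $i\ne j$.
\item[(M2)] The only subspace $\W\supset\im B$ such that $f(\bar x(t)+\eta)-f(\bar x(t))\in\W$ for all $t$ and all $\eta\in\W$ is $\R^n$.
\item[(M3)] The only subspace $\OO\subset\ker C$ such that $f(x+\eta)-f(x)\in\OO$ for all $x\in\R^n$ and all $\eta\in\OO$ is $\{0\}$.
\end{itemize}
It is \emph{minimal} if it is minimal at every $x_0$.
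\end{defn}
These conditions exclude redundant units, directions that the input cannot affect, and directions that cannot affect the output. They can be established by linear algebra.

\begin{prop}\label{prop:test}
Suppose that (M1) holds.
\begin{enumerate}
\item Say that a subspace $\W$ \emph{isolates} unit $i$ if $H_i|_\W$ is nonzero and differs from $\pm H_j|_\W$ for all $j\ne i$. Suppose that $\R^n$ is the only $A$-invariant subspace that contains $\im B$ and the column $G_i$ of every unit it isolates. Then (M2) holds at every $x_0$.
\item (M3) holds if and only if $\{0\}$ is the only $A$-invariant subspace $\OO\subset\ker C$ that contains $G_i$ whenever $H_i\OO\ne\{0\}$.
\end{enumerate}
\end{prop}

\begin{ex}
Let $H=I$ and let $A$ be diagonal with distinct entries, so that \eqref{eq:model} is a recurrent neural network. The $A$-invariant subspaces are the coordinate subspaces. By Proposition \ref{prop:test}, the network is minimal if every neuron has an outgoing connection and lies on a directed walk from an input to an output. The values of the nonzero weights play no role.
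\end{ex}

For estimation, we consider a family of models $\Sigma(p)$ with fixed $n$ and $m$. Their coefficients are continuous in $p$ on a compact set $\Theta\subset\R^{n_p}$, and the plant is $\Sigma(\ps)$ for an unknown $\ps\in\Theta$.

\begin{assum}\label{ass:min}
The model $\Sigma(\ps)$ is minimal and $A(\ps)$ is Hurwitz.
\end{assum}
\begin{assum}\label{ass:sep}
No model $\Sigma(p)$ with $p\in\Theta\setminus\{\ps\}$ is equivalent to $\Sigma(\ps)$.
\end{assum}
Only the linear part is required to be stable, so the plant may oscillate or have several attractors. Assumption \ref{ass:sep} is necessary for any estimator that does not know the initial state. Our objective is to estimate $\ps$ and $x$ without assuming anything about the excitation of the output errors.

\section{Identifiability from a single record}\label{sec:main}
In the following theorem, $\Sigma'$ is an arbitrary model with the same numbers of inputs and outputs as $\Sigma$. Neither model has to be stable.

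\begin{thm}\label{thm:main}
Let $\Sigma$ have $n$ states and $m$ units, and let $\Sigma'$ have $n'$ states and $m'$ units.
\begin{enumerate}
\item Suppose that $\Sigma$ is minimal at $x_0$. Suppose that $\Sigma$ started at $x_0$ and $\Sigma'$ started at $x_0'$ have the same output on an interval $[0,t_f]$, for one input that is irregular on this interval. Then $n'\ge n$ and $m'\ge m$. If $n'=n$ and $m'=m$, the models are equivalent, with $x_0'=\Psi(x_0)$.
\item Suppose that $f(x_0)=0$ and that $\Sigma$ is not minimal at $x_0$. Then there is an initialized model with $n'\le n$, $m'\le m$ and $n'+m'<n+m$ which has the same output as $\Sigma$ started at $x_0$, for every input.
\end{enumerate}
\end{thm}

Repeating the reduction in item 2 shows that the response of any model from an equilibrium has a realization that is minimal at its initial state. By item 1, this realization is unique up to equivalence.

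The proof runs the two models side by side and considers the analytic relations between their states that hold under all inputs. These relations are unaffected by translation along the input directions. Such a translation varies some of the sigmoids, and their independence then produces further directions of translation. This continues through the network until the relation that equates the outputs is reduced to an affine one.

\begin{rem}
The proof of Theorem \ref{thm:main} uses only that $\tanh$ is odd, analytic and globally Lipschitz, and that it satisfies Lemma \ref{lem:ind}. The theorem holds for any activation function with these properties.
\end{rem}

\section{Supervisory observer with a measured input}\label{sec:measured}
\subsection{Description}
We use the static scheme of \cite{chong15}. For each point of a finite set $\widehat\Theta=\{p_1,\dots,p_N\}\subset\Theta$, an observer
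\begin{equation}\label{eq:obs}
\dot{\hat x}_i=f(\hat x_i,p_i)+B(p_i)u+\kappa_i,\qquad \hat y_i=C(p_i)\hat x_i+\bar y(p_i)
\end{equation}
is run, where $\kappa_i$ is its correction term.

\begin{assum}\label{ass:obs}
For the given input and each $\Delta>0$, there are $\ell,\bar k,\bar\lambda>0$ and $\omega\in\mathcal K_\infty$ such that, for all $p_i\in\Theta$, all $|x(0)|,|\hat x_i(0)|\le\Delta$ and all $t\ge0$,
\[
|\kappa_i(t)|\le\ell|\hat y_i(t)-y(t)|,\qquad |\hat x_i(t)-x(t)|\le\bar ke^{-\bar\lambda t}+\omega(|p_i-\ps|).
\]
\end{assum}
The first inequality holds for the Luenberger and circle criterion observers of \cite{chong15} when their gains are bounded on $\Theta$. The second follows from the robustness hypothesis made there \cite[Lemma 1]{chong15}.

With a design parameter $\lambda>0$, the monitoring signals and the selection criterion are
\[
\mu_i(t)=\int_0^te^{-\lambda(t-s)}|\hat y_i(s)-y(s)|^2ds,\qquad \sigma(t)\in\arg\min_i\mu_i(t).
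\]
The estimates are $\hat p(t)=p_{\sigma(t)}$ and $\hat x(t)=\hat x_{\sigma(t)}(t)$.

\subsection{Convergence guarantees}
\begin{thm}\label{thm:pe}
Suppose that Assumptions \ref{ass:min}--\ref{ass:obs} hold, and that $u$ is piecewise continuous, $T_f$-periodic and irregular on some interval. For each $\Delta>0$ there is $\alpha\in\mathcal K_\infty$ such that, for all $p_i\in\Theta$ and $|x(0)|,|\hat x_i(0)|\le\Delta$,
\begin{equation}\label{eq:pe}
\int_{t-T_f}^t|\hat y_i(s)-y(s)|^2ds\ge\alpha(|p_i-\ps|)\qquad\forall t\ge T_f.
\end{equation}
Moreover, for each $\nu>0$ there is $\delta>0$ such that, if $\widehat\Theta$ has a point within distance $\delta$ of $\ps$, then $|\hat p(t)-\ps|\le\nu$ for all large $t$ and $\limsup_{t\to\infty}|\hat x(t)-x(t)|\le\nu$.
\end{thm}
Inequality \eqref{eq:pe} is the PE condition postulated in \cite[Assumption 3]{chong15}. The same input ensures it for all plants covered by the theorem with that number of inputs, however many parameters they have.

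\section{Supervisory observer with an unmeasured input}\label{sec:blind}
\subsection{Description}
Let $w$ now be an unmeasured standard Brownian motion. The unknown mean of the input is included in $d(p)$. We suppose that the state splits as $x=(y,z)$, with $f=(f_1,f_2)$ and
\begin{equation}\label{eq:sde}
dy=f_1(y,z,\ps)\,dt+B_y\,dw,\qquad \dot z=f_2(y,z,\ps).
\end{equation}
The matrix $B_y$ and the deterministic initial state are unknown. A model with $C$ of full row rank and $\operatorname{rank}CB=\operatorname{rank}B$ takes this form in suitable affine coordinates. In Assumptions \ref{ass:min} and \ref{ass:sep}, $\Sigma(p)$ now stands for the model with drift $f(\cdot,p)$, input matrix $(B_y,0)$ and output $y$.

\begin{assum}\label{ass:forget}
There are $\bar k,\bar\lambda>0$ such that, for all $p\in\Theta$ and all continuous signals $y$, any two solutions of $\dot z=f_2(y(t),z,p)$ satisfy
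\begin{equation}\label{eq:forget}
|z(t)-z'(t)|\le\bar ke^{-\bar\lambda(t-s)}|z(s)-z'(s)|\qquad\forall t\ge s.
\end{equation}
\end{assum}
This replaces Assumption \ref{ass:obs}. It holds when, for every $p$, the hidden part is a cascade of stable linear filters and sigmoids driven by $y$.

\subsubsection{Sampling of the parameter set}
Let $t_k:=2^k$ for $k\ge0$, and call $[t_k,t_{k+1})$ stage $k$. Fix points $p_1,p_2,\dots$ in $\Theta$ and a nondecreasing sequence of positive integers $N_k=O(k)$. The points $p_1,\dots,p_{N_k}$ are used during stage $k$, and $\widehat\Theta$ is the set of all points that are ever used. A constant $N_k$ gives a static policy.

\subsubsection{Multi-observer}
Observer $i$ starts from zero at the beginning of its first stage and then follows
\begin{equation}\label{eq:obs2}
\dot{\hat z}_i=f_2(y,\hat z_i,p_i).
\end{equation}

\subsubsection{Monitoring signals and estimates}
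Without the input, the observers cannot reproduce $y$. We compare their predictions of its increments instead. With an It\^o integral, let
\begin{equation}\label{eq:mu}
\mu_i(k)=\int_{t_k}^{t_{k+1}}|f_1(y,\hat z_i,p_i)|^2dt-2\int_{t_k}^{t_{k+1}}f_1(y,\hat z_i,p_i)^Tdy.
\end{equation}
Let $\sigma(k)$ be the least index that minimizes $\mu_i(k)$ over $i\le N_k$. The estimates during stage $k+1$ are $\hat p=p_{\sigma(k)}$ and $\hat z=\hat z_{\sigma(k)}$.

\subsection{Convergence guarantees}
\begin{thm}\label{thm:blind}
Consider \eqref{eq:sde}, \eqref{eq:obs2} and \eqref{eq:mu} under Assumptions \ref{ass:min}, \ref{ass:sep} and \ref{ass:forget}. For each $\nu>0$ there is $\delta>0$ such that, if $\widehat\Theta$ has a point within distance $\delta$ of $\ps$, then for every initial state, almost surely,
\[
\limsup_{t\to\infty}|\hat p(t)-\ps|\le\nu,\qquad \limsup_{t\to\infty}\frac1t\int_{t_1}^t|\hat z(s)-z(s)|^2ds\le\nu.
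\]
In particular, if $\widehat\Theta$ is dense in $\Theta$, both limits are zero almost surely.
\end{thm}
A fixed bank thus attains any prescribed margin, and a bank of $O(\log t)$ observers converges exactly. The unmeasured input supplies the excitation.

\subsection{Inputs with unknown spectrum}
One may suspect that a wrong circuit could explain the data once the input is allowed to be coloured. We rule this out for a scalar output that affects the circuit only through sigmoids, that is, for
\begin{equation}\label{eq:circuit}
\dot z=Az+G\gamma(Hz+Dy+\theta)+d,\qquad y=Cz+\bar y+\xi.
\end{equation}
Here $\xi$ is the contribution of the input fluctuations to the recorded potential. The associated \emph{open-loop model} $\Sigma^\circ$ has state $(y,z)$, dynamics $\dot y=u$ together with the first equation of \eqref{eq:circuit}, and output $(y,Cz+\bar y)$. It is of the form \eqref{eq:model}.

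A stationary process $(z,y,\xi)$ on $\R$ with continuous paths that solves \eqref{eq:circuit} is called a \emph{Gaussian regime} if the following hold.
\begin{itemize}
\item $A$ is Hurwitz, and the $z$-equation satisfies \eqref{eq:forget} for all continuous $y$.
\item $\xi$ is a centred, purely nondeterministic Gaussian process, and some even moment of its spectral density is infinite.
\item $\xi$ is exogenous: given its past, its future is independent of the past of $y$.
\end{itemize}
Rational spectra and positive continuous spectra with a power-law tail satisfy the second item.

\begin{thm}\label{thm:colour}
Suppose that two systems of the form \eqref{eq:circuit} have Gaussian regimes with the same law of $y$, and that the open-loop model of the first is minimal. Then their processes $\xi$ have the same spectral density, and the second system has at least as many states and units as the first. If it has the same numbers, the open-loop models are equivalent.
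\end{thm}

\begin{rem}
Theorem \ref{thm:colour} is unaffected by independent additive Gaussian white sensor noise. The quadratic variation of the integrated record gives the noise intensity, and dividing characteristic functions then gives the law of $y$.
\end{rem}

\section{Application: Networks of Jansen--Rit columns}\label{sec:jr}
With $\partial=d/dt$, a column of the model in \cite{jansen} is
\begin{equation}\label{eq:jr}
\begin{aligned}
(\partial+a)^2x_0&=g_Ea\,S(y),\\
(\partial+a)^2x_1&=g_Ea\,\big(\bar u+u+c_2S(c_1x_0)\big),\\
(\partial+b)^2x_2&=g_Ib\,c_4S(c_3x_0),\qquad\qquad y=x_1-x_2,
\end{aligned}
\end{equation}
where $S(v)=2e_0/(1+e^{r(v_0-v)})=e_0+e_0\tanh(r(v-v_0)/2)$. The synaptic gains estimated in \cite{chong15} are $g_E$ and $g_I$. The mean input $\bar u$ and the threshold $v_0$ are real, and all other parameters are positive. The column has six states and three units, with potentials
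\[
v_1=\tfrac r2(y-v_0),\qquad v_2=\tfrac r2(c_1x_0-v_0),\qquad v_3=\tfrac r2(c_3x_0-v_0).
\]
In a network, each column $j$ has its own parameters, and $\sum_{l\ne j}K_{jl}S^l(y^l)$ is added to $\bar u^j$. There is an edge from $l$ to $j$ when $K_{jl}\ne0$. A column is \emph{driven} if $u^j$ is a separate component of the input, and otherwise $u^j=0$. It is \emph{recorded} if $y^j$ is a component of the output.

\begin{prop}\label{prop:jr}
Suppose that $a\ne b$ and $c_1\ne c_3$ in every column.
\begin{enumerate}
\item Suppose that every column has a directed path to a recorded column. Suppose also that either all columns are driven, or the rates $a^j$ are pairwise distinct and every column can be reached from a driven one. Then the network is minimal.
\item Suppose that all columns are driven and recorded. Two such networks are equivalent if and only if they have the same couplings $g_E^jK_{jl}e_0^l$ and, in every column, the same $g_E$ and the same values of
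\begin{equation}\label{eq:inv}
a,\quad b,\quad r,\quad v_0,\quad g_Ee_0c_1,\quad g_Ee_0c_2,\quad g_Ee_0c_3,\quad g_Ie_0c_4,\quad g_E\bar u.
\end{equation}
If the condition $B'=TB$ is dropped from \eqref{eq:equiv}, the statement holds without the separate requirement on $g_E$.
\item For a single column, let $\xi$ be the response of $x_1$ to $u$ alone, so that $(\partial+a)^2\xi=g_Eau$. The resulting open-loop model $\Sigma^\circ$ is minimal, and its equivalence class determines \eqref{eq:inv}.
\end{enumerate}
\end{prop}

The standard values $a=100$, $b=50$ and $c_3=c_1/4$ satisfy the hypothesis. By item 1 and Theorem \ref{thm:main}, one stimulation site and one noise-free electrode determine a strongly connected network with distinct rates, up to equivalence and among models of its size.

Suppose now that all columns are driven and recorded. A copy of the network in which each $S^l(\hat y^l)$ is replaced by $S^l(y^l)$ is a cascade of stable filters and bounded Lipschitz maps, so it satisfies Assumption \ref{ass:obs}. Theorem \ref{thm:pe} therefore applies to the model and the unknown gains of \cite[Section VII]{chong15}.

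For white inputs, take the signals $y^j$ and $\dot y^j$ as measured coordinates, and $x_0^j,\dot x_0^j,x_2^j,\dot x_2^j$ as hidden ones. This gives \eqref{eq:sde}. The additional outputs preserve minimality, and the cascade structure gives Assumption \ref{ass:forget}. Theorem \ref{thm:blind} then applies to any parameter vector that is determined by \eqref{eq:inv} and the couplings. For example, if $e_0$, $c_1$ and $c_4$ are known, the EEG alone gives almost surely consistent estimates of
\[
g_E,\ g_I,\ a,\ b,\ r,\ v_0,\ c_2,\ c_3,\ \bar u\quad\text{and}\quad K.
\]
By item 2, no further combination of the model parameters can be recovered when the input intensities are unknown. For a single column in a Gaussian regime, Theorem \ref{thm:colour} shows that \eqref{eq:inv} remains identifiable when the input spectrum is unknown.

\begin{rem}
Some condition on the input is needed. At an equilibrium with $u=0$, the equations \eqref{eq:jr} can be solved for $g_I$ as a continuous function of $g_E$ and $y$. A whole curve of gains then produces the same constant output.
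\end{rem}

\section{Conclusions}\label{sec:concl}
We have shown that minimal systems built from linear dynamics and logistic sigmoids are determined by one record with an irregular input. For this class, the PE condition of the supervisory framework can be replaced by algebraic conditions on the model and a condition on the input alone. Under the structural assumptions of Section \ref{sec:blind}, the input need not be measured.

Two questions remain. First, our proofs do not quantify $\alpha$ in \eqref{eq:pe}. Parameters deep inside a network may be very poorly conditioned, and we give no convergence rate. The observer of Theorem \ref{thm:blind} also uses a continuous noise-free record, which for the Jansen--Rit model includes the derivative of the EEG. Second, we have not treated unmeasured noise that enters hidden populations directly. The hidden state is then no longer a function of the past output, and a different argument is needed.

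\appendix
\subsection{Proof of Proposition \ref{prop:test}}
We start with the classical independence property of sigmoids \cite{suss92}.

\begin{lem}\label{lem:ind}
Let $v_1,\dots,v_k$ be nonconstant affine functions on a finite-dimensional real vector space, with $v_i\ne\pm v_j$ for $i\ne j$. If $\sum_ic_i\tanh v_i$ is affine, then all $c_i$ are zero.
\end{lem}
\begin{proof}
Restrict to a line on which no $v_i$ is constant, through a point where the $|v_i|$ are distinct. After changing signs, $v_i(s)=a_is+b_i$ with $a_i>0$ and distinct pairs $(a_i,b_i)$. The identity extends meromorphically to complex $s$. Among the terms with $c_i\ne0$, if there are any, take one with the largest $a_i$. It has a pole at $(-b_i+\mathrm i\pi/2)/a_i$. The poles of terms with a smaller slope are farther from the real axis, and those of other terms with the same slope have a different real part. This pole cannot cancel, which is a contradiction.
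\end{proof}

Let $\W$ be a subspace as in (M2), and let the row vector $c$ annihilate $\W$. Then $cf(x_0+\eta)$ is constant for $\eta\in\W$. Group the units whose potentials are nonconstant and agree up to sign on $x_0+\W$. An isolated unit forms a group by itself. Lemma \ref{lem:ind} gives $cA\W=\{0\}$, and $cG_i=0$ for each isolated unit. As $c$ is arbitrary, item 1 follows.

For a subspace $\OO$ as in (M3), use the same argument at a point $x$ where the $|v_i(x)|$ are distinct, which exists by (M1). Every group is now a singleton. Hence $A\OO\subset\OO$, and $G_i\in\OO$ whenever $H_i\OO\ne\{0\}$. Conversely, these two properties imply the inclusion in (M3) by the definition of $f$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}
The next two lemmas concern an arbitrary model \eqref{eq:model} and a state $x_0$. Let $X_1,X_2,\dots$ run cyclically through the vector fields $f,B_1,\dots,B_{n_u}$. Their flows $e^{sX_j}$ are analytic and defined for all $s\in\R$. Define
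\[
\Phi_k(s_1,\dots,s_k):=e^{s_kX_k}\circ\dots\circ e^{s_1X_1}(x_0),\qquad \M:=\bigcup_{k\ge1}\Phi_k(\R^k),
\]
and let $\I$ be the set of analytic functions on $\R^n$ that vanish on the orbit $\M$. Each flow preserves $\M$, so $\I$ is closed under $L_f$ and the $L_{B_j}$. The union is increasing, and a product of nonzero analytic functions on $\R^k$ is nonzero. Hence, for analytic $\varphi$ and $\psi$,
\begin{equation}\label{eq:prime}
\varphi\psi\in\I\quad\Longrightarrow\quad\varphi\in\I\ \text{ or }\ \psi\in\I.
\end{equation}

\begin{lem}\label{lem:irr}
Let $x$ be the solution from $x_0$ for an input that is irregular on $[0,t_f]$. If $\varphi$ is analytic on $\R^n$ and $\varphi(x(t))=0$ on $[0,t_f]$, then $\varphi\in\I$.
\end{lem}
\begin{proof}
Let $\mathcal J$ be the set of all such functions $\varphi$. Write $x=q+Bw$, so that $q$ is continuously differentiable with $\dot q=f(q+Bw)$. For $\varphi\in\mathcal J$, let $c(t):=B^T\nabla\varphi(x(t))$. We first show that $c\equiv0$.

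Under (I1), suppose that $c(t)\ne0$ at an interior time $t$. The analytic implicit function theorem, applied to $\varphi(q+Bw)=0$, gives $w=g(q)$ near $t$ with $g$ analytic. Then $q$ solves the analytic equation $\dot q=f(q+Bg(q))$. Thus $w$ is analytic near $t$, which is a contradiction.

Under (I2), differentiation gives $L_f\varphi(x(s))+c(s)^Tu(s)=0$. Therefore
\[
c(t)^Tu(s)=-L_f\varphi(x(s))-(c(s)-c(t))^Tu(s).
\]
The right side is differentiable at $s=t$, since $x$ and $c$ are continuously differentiable and $u$ is continuous. Under (I3), Taylor's formula for $\varphi$ at $x(t)$ gives
\[
c(t)^T(w(s)-w(t))=O(|s-t|+|w(s)-w(t)|^2).
\]
In both cases $c$ vanishes on a dense set, hence everywhere by continuity.

Thus $\mathcal J$ is closed under the $L_{B_j}$. By analyticity, each $\varphi\in\mathcal J$ vanishes on $x(t)+\im B$, that is, $\varphi(q(t)+Bs)=0$ for all $t\in[0,t_f]$ and $s\in\R^{n_u}$. Differentiating in $t$ and then setting $s=w(t)$ gives $L_f\varphi\in\mathcal J$. All iterated Lie derivatives of $\varphi$ along $f$ and the $B_j$ therefore vanish at $x_0$. These include all partial derivatives of $\varphi\circ\Phi_k$ at the origin, so $\varphi\circ\Phi_k\equiv0$ for every $k$.
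\end{proof}

Call units $i$ and $j$ \emph{synchronous} if $v_j=\varepsilon_{ij}v_i$ on $\M$ for a sign $\varepsilon_{ij}$. This is an equivalence relation.

\begin{lem}\label{lem:flat}
There is a subspace $\W$ with the following properties.
\begin{itemize}
\item[(a)] $\im B\subset\W$ and $A\W\subset\W$.
\item[(b)] Every affine function in $\I$ vanishes on $\M+\W$.
\item[(c)] If $H_i\W\ne\{0\}$, then $\Gamma_i:=\sum_j\varepsilon_{ij}G_j\in\W$, where the sum is over the units synchronous with $i$.
\item[(d)] $f(x+\eta)-f(x)\in\W$ for all $x\in\M+\W$ and $\eta\in\W$.
\end{itemize}
\end{lem}
\begin{proof}
The analytic vector fields $X$ with $L_X\I\subset\I$ form a Lie algebra $\mathfrak g$, which contains $f$ and the $B_j$. Let $\W$ be the space of constant vector fields in $\mathfrak g$. Then $\im B\subset\W$. If $\varphi\in\I$ is affine and $\eta\in\W$, then $L_\eta\varphi$ is a constant in $\I$, so it is zero. This proves (b).

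Let $\varphi\in\I$, $x\in\M$ and $\eta\in\W$. Taking brackets with $\eta$ repeatedly shows that all derivatives of $f$ in the direction $\eta$ belong to $\mathfrak g$. The analytic function $s\mapsto\nabla\varphi(x)\cdot f(x+s\eta)$ thus has a zero Taylor series, and
\begin{equation}\label{eq:tangent}
\nabla\varphi(x)\cdot f(x+\eta)=0\qquad\forall\eta\in\W.
\end{equation}

Call unit $i$ \emph{active} if $H_i\W\ne\{0\}$. By (b), synchrony identities extend to $\M+\W$. Hence a unit synchronous with an active one is active, and the sign relating them is unique. Let $\mathcal A$ contain one representative of each class of active units. For $x\in\M+\W$ and $\eta\in\W$,
\begin{equation}\label{eq:grouped}
f(x+\eta)-f(x)=A\eta+\sum_{i\in\mathcal A}\Gamma_i\big(\tanh v_i(x+\eta)-\tanh v_i(x)\big).
\end{equation}
Let $\psi$ be the product of the functions $v_i-v_j$ and $v_i+v_j$ over all $i<j$ in $\mathcal A$. No factor lies in $\I$, so $\psi\notin\I$ by \eqref{eq:prime}.

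If $x\in\M$ and $\psi(x)\ne0$, the functions $\eta\mapsto v_i(x+\eta)$ on $\W$, for $i\in\mathcal A$, satisfy the hypothesis of Lemma \ref{lem:ind}. Inserting \eqref{eq:grouped} into \eqref{eq:tangent} gives $\nabla\varphi(x)\cdot\Gamma_i=0$ for all $i\in\mathcal A$, and then $\nabla\varphi(x)\cdot A\eta=0$ for all $\eta\in\W$. Consequently $\psi L_{\Gamma_i}\varphi$ and $\psi L_{A\eta}\varphi$ vanish on all of $\M$. By \eqref{eq:prime}, $L_{\Gamma_i}\varphi$ and $L_{A\eta}\varphi$ lie in $\I$. Since $\varphi\in\I$ was arbitrary, $\Gamma_i$ and $A\eta$ lie in $\W$. This proves (a) and (c), and (d) follows from \eqref{eq:grouped}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Item 1.} Driven by a common input, $\Sigma$ and $\Sigma'$ form one model with state $(x,x')$ and $m+m'$ units. We apply the two lemmas to this model at $(x_0,x_0')$. By Lemma \ref{lem:irr} and property (b),
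\begin{equation}\label{eq:sameout}
Cx+\bar y=C'x'+\bar y'\qquad\text{on }\M+\W.
\end{equation}
The unforced solution $(\bar x(t),\bar x'(t))$ stays in $\M$. By (a) and (d), the projection of $\W$ on the first factor is a subspace as in (M2). It is therefore $\R^n$.

Let $\OO:=\{\eta:(\eta,0)\in\W\}$. By \eqref{eq:sameout}, $\OO\subset\ker C$. Given $x\in\R^n$, choose $x'$ with $(x,x')\in(x_0,x_0')+\W$. For $\eta\in\OO$, property (d) gives $(f(x+\eta)-f(x),0)\in\W$. Hence $\OO=\{0\}$ by (M3). The projection of $\W$ on the second factor is thus injective, and $n\le\dim\W\le n'$.

Since the first projection is onto, (M1) and (b) show that all units of $\Sigma$ are active and that no two of them are synchronous. If unit $i$ of $\Sigma$ were synchronous with no unit of $\Sigma'$, property (c) would give $G_i\in\OO=\{0\}$, contrary to (M1). There are therefore an injection $\pi$ and signs $\varepsilon_i$ such that
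\begin{equation}\label{eq:samepot}
v'_{\pi(i)}(x')=\varepsilon_iv_i(x)\qquad\text{on }\M+\W.
\end{equation}
In particular, $m'\ge m$.

Suppose now that $n'=n$ and $m'=m$. Then $\W=\{(\eta,T\eta):\eta\in\R^n\}$ with $T$ invertible, and the synchrony classes are the pairs formed by unit $i$ of $\Sigma$ and unit $\pi(i)$ of $\Sigma'$. Properties (a) and (c), together with \eqref{eq:sameout} and \eqref{eq:samepot}, give
\[
B'=TB,\quad A'T=TA,\quad G'_{\pi(i)}=\varepsilon_iTG_i,\quad C'T=C,\quad H'_{\pi(i)}T=\varepsilon_iH_i.
\]
Set $\tau(t):=\bar x'(t)-T\bar x(t)$. The sigmoids cancel in its derivative by \eqref{eq:samepot}, so
\[
\dot\tau=A'\tau+d'-Td,\qquad\ddot\tau=A'\dot\tau.
\]
By \eqref{eq:sameout} and \eqref{eq:samepot}, $C'\tau$ and $H'\tau$ are constant. The span of the vectors $T^{-1}\dot\tau(t)$ is therefore $A$-invariant and contained in $\ker C\cap\ker H$. It is a subspace as in (M3), so $\dot\tau\equiv0$. All the relations \eqref{eq:equiv} now hold for $\Psi(x)=Tx+\tau$, and $\Psi(x_0)=x_0'$.

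\emph{Item 2.} If (M1) fails, a unit can be deleted, absorbed into $d$, or merged with another unit. If (M2) fails for $\W$, then $x_0+\W$ is invariant for all inputs, because $f(x_0)=0$. With a linear projection $P$ onto $\W$, the state $\eta=x-x_0$ obeys $\dot\eta=Pf(x_0+\eta)+Bu$, which is a model with fewer states. If (M3) fails for $\OO$, let $P$ be a linear projection with kernel $\OO$. Then $Pf(x)=Pf(Px)$ and $Cx=CPx$, so $Px$ is the state of a model with fewer states and the same output. In each case the new initial state is again an equilibrium.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pe}}
Fix $\Delta$. The plant state is uniformly bounded, because $A(\ps)$ is Hurwitz and $\gamma$ and $u$ are bounded. By Assumption \ref{ass:obs}, so are the observer states. For $\rho>0$, let $\alpha_0(\rho)$ be the infimum of the integral in \eqref{eq:pe} over $t\ge T_f$, the admissible initial states, and all $p_i\in\Theta$ with $|p_i-\ps|\ge\rho$.

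Suppose that $\alpha_0(\rho)=0$, and take a minimizing sequence. Along a subsequence, the parameters converge to some $p\ne\ps$. We may also assume that the states at the start of the window converge, and that the starting times converge modulo $T_f$. The integrals of the shifted inputs then converge uniformly on $[0,T_f]$. The correction terms tend to zero in $L^2$ by Assumption \ref{ass:obs}. By Gronwall's inequality, the trajectories converge to solutions of $\Sigma(\ps)$ and $\Sigma(p)$ for a common shift of $u$, with equal outputs on $[0,T_f]$. This shift is irregular on a subinterval. Theorem \ref{thm:main} shows that the two models are equivalent, contrary to Assumption \ref{ass:sep}.

Hence $\alpha_0$ is positive and nondecreasing. On the bounded range of $|p_i-\ps|$ it dominates a function of class $\mathcal K_\infty$, which proves \eqref{eq:pe}.

Choose $\rho\in(0,\nu]$ with $\omega(\rho)\le\nu$. If $|p_i-\ps|\ge\rho$, then $\mu_i(t)\ge e^{-\lambda T_f}\alpha(\rho)$ for $t\ge T_f$. If $|p_j-\ps|\le\delta$ and $\delta$ is small enough, Assumption \ref{ass:obs} and the continuity of $C$ and $\bar y$ give $\limsup_{t\to\infty}\mu_j(t)<e^{-\lambda T_f}\alpha(\rho)$. Eventually only observers with $|p_i-\ps|<\rho$ are selected. The bound on the state error follows from Assumption \ref{ass:obs}. \hfill$\Box$

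\subsection{Proof of Theorem \ref{thm:blind}}
\begin{lem}\label{lem:bm}
A standard Brownian motion satisfies (I3) almost surely.
\end{lem}
\begin{proof}
Fix a rational $t$. The vectors $2^{(k+1)/2}\big(w(t+2^{-k})-w(t+2^{-k-1})\big)$ are independent standard Gaussians. Almost surely, every point of $\R^{n_u}$ is a cluster point of this sequence, and $|w(s)-w(t)|=O(|s-t|^{1/3})$. If $c$ satisfied the estimate in (I3), its inner products with these vectors would be $O(2^{-k/6})$. This forces $c=0$.
\end{proof}

Below, asymptotic statements hold almost surely as $k\to\infty$, uniformly in $i\le N_k$. The constants $K_0$, $K_1$ and $R$ are deterministic, and do not depend on the initial state or on the sample points.

\emph{Upper bounds.} By continuity of the coefficients, there is $\omega\in\mathcal K_\infty$ such that
\[
|f(x,p)-f(x,\ps)|\le\omega(|p-\ps|)(1+|x|).
\]
Write $\omega_i:=\omega(|p_i-\ps|)$ and $\chi(t):=\int_0^te^{-\bar\lambda(t-s)}(1+|x(s)|)\,ds$. By \eqref{eq:forget}, the Jacobian of the flow of \eqref{eq:obs2} from time $s$ to time $t$ has norm at most $\bar ke^{-\bar\lambda(t-s)}$. If observer $i$ started at $t_j$, the nonlinear variation of constants formula gives
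\begin{equation}\label{eq:zbound}
|\hat z_i(t)-z(t)|\le\bar ke^{-\bar\lambda(t-t_j)}|x(t_j)|+\bar k\omega_i\chi(t).
\end{equation}

As $A(\ps)$ is Hurwitz and $\gamma$ is bounded, $x$ is the sum of a stationary Ornstein--Uhlenbeck process, a term with a deterministic bound, and a decaying exponential. Hence $\sup_t\mathbb E|x(t)|^2<\infty$, and the Borel--Cantelli lemma gives $\max_{j\le k}|x(t_j)|^2=o(2^k)$. By the ergodic theorem and the Cauchy--Schwarz inequality, the averages of $|x|^2$ and $\chi^2$ over stage $k$ are eventually at most some $K_0$. The same holds for their averages over the integer times of the stage.

Let $e_i:=f_1(y,\hat z_i,p_i)-f_1(y,z,\ps)$ and $J_i(k):=\int_{t_k}^{t_{k+1}}|e_i|^2dt$. Since $f_1$ is Lipschitz uniformly in $p$, \eqref{eq:zbound} gives
\begin{equation}\label{eq:upper}
J_i(k)+\int_{t_k}^{t_{k+1}}|\hat z_i-z|^2dt\le\big(K_1\omega_i^2+o(1)\big)2^k.
\end{equation}
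It also gives a constant $R$ with the following property. For large $k$, at least three quarters of the integer times $j$ in stage $k$ satisfy $|x(j)|\le R$ and $\max_i|\hat z_i(j)|\le R$.

\emph{Lower bound.} Choose $\rho\in(0,\nu]$ with $2K_1\omega(\rho)^2\le\nu$. We may assume that some $p\in\Theta$ has $|p-\ps|\ge\rho$, since otherwise only the last step below is needed. For a continuous path $w$ on $[0,1]$, let $E(w)$ be the minimum of $\int_0^1|e_i|^2dt$ along the solutions of \eqref{eq:sde} and \eqref{eq:obs2}, over the compact set
\[
|x(0)|\le R,\qquad|\hat z_i(0)|\le R,\qquad p_i\in\Theta,\qquad|p_i-\ps|\ge\rho.
\]
The functional $E$ is continuous. If $E(w)=0$, then for some such data $(y,\hat z_i)$ solves $\Sigma(p_i)$ with the same input and output as the plant. For irregular $w$, this contradicts Theorem \ref{thm:main} and Assumption \ref{ass:sep}. By Lemma \ref{lem:bm}, $E>0$ almost surely under Wiener measure. Choose $\epsilon>0$ with $\mathbb P(E\ge\epsilon)>3/4$.

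The paths $w(j+\cdot)-w(j)$ on $[0,1]$ are independent and identically distributed. By the strong law of large numbers, for large $k$ at least three quarters of those in stage $k$ satisfy $E\ge\epsilon$. Together with the property of $R$, this gives, for large $k$,
\begin{equation}\label{eq:lower}
J_i(k)\ge\tfrac{\epsilon}{2}\,2^k\qquad\text{whenever }|p_i-\ps|\ge\rho.
\end{equation}

\emph{Selection.} Substituting \eqref{eq:sde} into \eqref{eq:mu} yields
\[
\mu_i(k)=\bar\mu(k)+J_i(k)-2M_i(k),\qquad M_i(k):=\int_{t_k}^{t_{k+1}}e_i^TB_y\,dw,
\]
where $\bar\mu(k)$ does not depend on $i$. By \eqref{eq:zbound}, $\mathbb E|e_i(t)|^2$ is bounded uniformly in $i$ and $t$. The It\^o isometry and Chebyshev's inequality give
\[
\mathbb P\Big(\max_{i\le N_k}|M_i(k)|>2^{3k/4}\Big)=O(k2^{-k/2}).
\]
This is summable, so $\max_i|M_i(k)|=o(2^k)$. Choose $\delta$ with $K_1\omega(\delta)^2<\epsilon/2$. By \eqref{eq:upper} and \eqref{eq:lower}, $|p_{\sigma(k)}-\ps|<\rho$ for all large $k$.

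Finally, summing \eqref{eq:upper} for the selected observers over the stages that meet $[t_1,t]$ shows that the upper limit of the averaged squared state error is at most $2K_1\omega(\rho)^2\le\nu$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:colour}}
In a Gaussian regime, $z$ has a deterministic bound, because it is stationary, $A$ is Hurwitz and $\gamma$ is bounded. By \eqref{eq:forget}, $z(t)$ is the limit, as $s\to-\infty$, of the solution driven by $y$ and started from zero at time $s$. Thus $z$ and $\xi$ are causal, time-invariant, measurable functions of $y$. We can therefore realize both regimes on one probability space with the same $y$. The process
\[
\zeta:=\xi-\xi'=C'z'+\bar y'-Cz-\bar y
\]
is then stationary and bounded. Two centred Gaussian variables with a bounded difference have the same variance, as a comparison of their tails shows. Applied to finite linear combinations of values of $\xi$ and $\xi'$, this shows that they have the same spectral density $\phi$.

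We use Karhunen's representation \cite[Chapter XII]{doob}. A centred, mean-square continuous, purely nondeterministic stationary Gaussian process equals $\int_{-\infty}^th(t-s)\,dw(s)$. Here $h\in L^2$ can be chosen to depend only on the spectral density, and $w$ is a Brownian motion. The increments of $w$ depend linearly and time-invariantly on the process, and generate the same past.

Let $w$ and $w'$ correspond to $\xi$ and $\xi'$, with the same $h$. Their increments up to time $t$ are functions of the past of $y$. By exogeneity, the later increments of each are independent of that past. Hence $w-w'$ has stationary orthogonal increments, with some variance $\beta\ge0$ per unit time. It follows that $\zeta$ has spectral density $\beta\phi$.

Let $k\ge0$ be the largest integer with $\int s^{2k}\phi(s)\,ds<\infty$. The paths of $\xi$ have weak derivatives up to order $k$, which are stationary Gaussian processes. All derivatives of $\tanh$ are bounded. Differentiating \eqref{eq:circuit} $k$ times therefore bounds $z^{(k+1)}$ by a polynomial in $|\xi^{(1)}|,\dots,|\xi^{(k)}|$, and likewise for the second system. The difference quotients of $\zeta$ of order $k+1$ thus have bounded second moments. Fatou's lemma gives $\beta\int s^{2k+2}\phi(s)\,ds<\infty$, so $\beta=0$. Hence $Cz+\bar y=C'z'+\bar y'$ for all times, almost surely.

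If $y$ is analytic on an interval, then so are $z$ and $\xi$. Suppose that this happens with positive probability on an interval with rational endpoints. The difference quotients of $\xi$ of order $k+1$ at its midpoint are Gaussian, and they converge with positive probability. Their variances are therefore bounded, and Fatou's lemma contradicts the choice of $k$. Hence almost every path of $y$ satisfies (I1).

Take such a path, with $\zeta\equiv0$, as the integrated input of the two open-loop models. They have the same output, and Theorem \ref{thm:main} applies. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:jr}}
Write $(i,j)$ for unit $i$ of column $j$, and $E_i^j$ for the plane with coordinates $(x_i^j,\dot x_i^j)$. The matrix $A$ is block diagonal with respect to these planes. An $A$-invariant subspace that contains the $\dot x_i^j$ direction contains $E_i^j$.

\emph{Item 1.} Condition (M1) follows from positivity and $c_1\ne c_3$. Let $\W$ be a subspace as in item 1 of Proposition \ref{prop:test}, and suppose that $E_1^j\subset\W$. This is true for every driven column. Only unit $(1,j)$ varies in the $x_1^j$ direction, so its column of $G$ lies in $\W$. This vector has a nonzero component along $\dot x_0^j$, and its other nonzero components are along $\dot x_1^l$ for the successors $l$ of $j$.

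Each of these components lies in $\W$. If all columns are driven, this holds because $\W$ contains every $E_1^l$. If the rates are distinct, it holds because the components belong to different generalized eigenspaces of $A$. Thus $\W$ contains $E_0^j$, and also $E_1^l$ for each successor $l$. In the $x_0^j$ direction only units $(2,j)$ and $(3,j)$ vary, with different positive slopes. So $(3,j)$ is isolated and $E_2^j\subset\W$. Induction along paths gives $\W=\R^n$.

Let $\OO$ be a subspace as in item 2 of Proposition \ref{prop:test}, and suppose that $y^j$ vanishes on $\OO$. This is true for every recorded column. Since $\OO$ is $A$-invariant and $a^j\ne b^j$, its vectors have no component in $E_1^j$ or $E_2^j$. It cannot then contain the column of $G$ for unit $(3,j)$. Hence $x_0^j$ vanishes on $\OO$, and by invariance so does $\dot x_0^j$. Nor can $\OO$ contain the column of $G$ for unit $(1,l)$ when $K_{jl}\ne0$, so $y^l$ vanishes on $\OO$ for each predecessor $l$. Induction gives $\OO=\{0\}$.

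\emph{Item 2.} Suppose that \eqref{eq:equiv} holds, except possibly for $B'=TB$. Unit $(1,j)$ is the only unit whose potential is an affine function of the output $y^j$, and its slope is positive. It is therefore matched with itself with a positive sign, and $r$ and $v_0$ agree.

In the linear part of column $j$, the transfer functions from unit 1 to the potentials $v_2$ and $v_3$, and from units 2 and 3 to $y$, are respectively
\[
\frac{r\,g_Ee_0c_1\,a}{2(s+a)^2},\qquad\frac{r\,g_Ee_0c_3\,a}{2(s+a)^2},\qquad\frac{g_Ee_0c_2\,a}{(s+a)^2},\qquad-\frac{g_Ie_0c_4\,b}{(s+b)^2}.
\]
Among the units not yet matched, only $(2,j)$ and $(3,j)$ receive a nonzero transfer from $(1,j)$. The positivity of the first two gains fixes their signs, and the signs of the last two gains fix their order. All four transfer functions therefore agree. The transfer from $(1,l)$ to $y^j$ gives the coupling $g_E^jK_{jl}e_0^l$.

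The map $\Psi$ carries the solutions of $Ax+d=0$ to those of $A'x'+d'=0$. At such a point, the output of column $j$ is
\[
\frac{g_E}{a}\Big(\bar u+c_2e_0+\sum_{l\ne j}K_{jl}e_0^l\Big)-\frac{g_Ie_0c_4}{b}.
\]
Hence $g_E\bar u$ agrees as well. If also $B'=TB$, the transfer $g_Ea/(s+a)^2$ from $u$ to $y$ gives $g_E$.

Conversely, after $x_0$ is replaced by $x_0/(g_Ee_0)$, the drift and the potentials depend only on \eqref{eq:inv} and the couplings, and the input matrix depends only on $g_Ea$.

\emph{Item 3.} The states of $\Sigma^\circ$ are $y$ and the three blocks of \eqref{eq:jr} with $u=0$. Its outputs are $y$ and $x_1-x_2$. The input direction isolates unit 1, which gives $E_0\subset\W$. This isolates units 2 and 3, which gives $E_1,E_2\subset\W$. On $\OO$, both $y$ and $x_1-x_2$ vanish, and the argument of item 1 gives $\OO=\{0\}$. The argument of item 2 then determines \eqref{eq:inv}. The first output identifies unit 1, and the second is used for the transfer functions and the offset. \hfill$\Box$

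\end{document}
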